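\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\fa{\forall}
\def\ex{\exists}
\def\ra{\rightarrow}
\def\imp{\Rightarrow}
\def\eqv{\Leftrightarrow}
\def\eps{\varepsilon}
\def\R{\mathcal{R}}
\def\U{\mathcal{U}}
\def\Sys{\mathcal{S}}
\def\Low{\Lambda}
\def\Str{\mathfrak{A}}
\def\cp{\mathrm{cap}}
\def\cf{\vdash_{\mathrm{cf}}}

\begin{document}
\title{Cut elimination as a modular property\\ of confluent rewrite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cut elimination modulo a rewrite system generalizes confluence, and
confluence is modular by Toyama's theorem. We extend this theorem to
systems that rewrite atomic propositions. Let two confluent systems
have classical cut elimination and share no function symbol. We show
that their union is confluent and has cut elimination, provided each
shared predicate symbol that heads a rule is unary and is never applied
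to a bare variable in a left-hand side. The systems may be
non-terminating, impredicative and mutually recursive. The conclusion
also holds for hierarchical unions of such systems whose term parts are
disjoint or identical. In intuitionistic logic, the hierarchical
theorem holds when cut elimination is required in every extension of
the language, but the first theorem fails.
\end{abstract}

The purpose of this paper is to determine when cut elimination for a
theory follows from cut elimination for its parts.

Dowek \cite{Dowek03} has shown that a term rewrite system is confluent
exactly when the cut rule is redundant in asymmetric deduction modulo
this system. For rules that rewrite atomic propositions, he observed
that confluence no longer implies cut elimination, and that cut
elimination takes over its role. We may then ask which theorems on
confluence are instances of theorems on cut elimination. Newman's
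theorem is treated in \cite{Dowek03}, and it does not survive the
passage to proposition rules. We consider here Toyama's theorem
\cite{Toyama}: the union of two confluent term rewrite systems with
disjoint signatures is confluent.

Cut elimination modulo a rewrite system is undecidable
\cite{BurelKirchner}. It is known for simple type theory and for
several classes of systems: positive ones, terminating quantifier free
ones \cite{DowekWerner}, and super-consistent ones
\cite{DowekTVA,AllaliHermant}. The closest result on unions that we know
is due to Hermant \cite{Hermant05,HermantThesis}, who combines, under a
compatibility condition, a positive system with a system that decreases
a well-founded order. His proof combines the two particular model
constructions. In contrast, we assume that two confluent systems have
cut elimination, and know nothing of the reason why they do.

In classical logic, we prove that confluence together with cut
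elimination is preserved by two kinds of unions, both of which include
disjoint unions.
\begin{itemize}
\item In a \emph{fusion}, the systems share no function symbol, but both
may rewrite the same unary predicate symbols, as long as these are not
applied to a bare variable in a left-hand side. The typical case is the
symbol $\eps$ of simple type theory, which turns a term into a
proposition. Each system gives rules $\eps(f(\dots)) \ra A$ for its own
operators $f$, and the quantifiers in $A$ range over the terms of both.
\item In a \emph{hierarchical union}, the term parts are disjoint or
identical. The first system may use the predicate symbols of the second,
of any arity, but adds no rule for them.
\end{itemize}
Examples show that the restrictions on shared symbols cannot be dropped.
When there are term rules only, the result is Toyama's theorem, which we
use and do not reprove.

The main tool is a converse to a classical method. Sch\"utte
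\cite{Schutte} reduced cut elimination for simple type theory to a
problem on partial valuations, which Girard \cite{Girard} later studied
as three-valued models. Takahashi \cite{Takahashi} and Prawitz
\cite{Prawitz} solved this problem by building a two-valued model that
projects onto a given partial one. We show that such a model exists, up
to elementary equivalence, for \emph{every} confluent system that has
cut elimination. The models obtained for two systems can then be glued,
in the manner of \cite{NelsonOppen,TinelliRingeissen,BaaderTinelli}.

Finally, we turn to intuitionistic logic. Hierarchical unions still
preserve cut elimination, if we require it in all extensions of the
language. Fusions do not: we give a one-rule system that has cut
elimination and becomes inconsistent when a name for negation is added.

\section{Asymmetric deduction modulo}

We fix a countable set of sorts. A \emph{language} is a countable set of
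sorted function and predicate symbols. There is no built-in equality.
Propositions are formed with $\bot, \imp, \wedge, \vee, \fa, \ex$, and
$\neg$ and $\eqv$ are the usual abbreviations. Atomic propositions are
called \emph{atoms}.

A \emph{rewrite system} $\R$ consists of a language $L$ and of rules
$l \ra r$ in this language, where the free variables of $r$ occur in
$l$. In a \emph{term rule}, $l$ and $r$ are terms of the same sort and
$l$ is not a variable. In a \emph{proposition rule}, $l$ is an atom and
$r$ is any proposition. The predicate symbol of $l$ is then the
\emph{head} of the rule. We write $\ra^{*}$ for reduction in zero or more
steps and $\equiv$ for conversion. \emph{Confluent} means confluent on
terms and on propositions.

If $F$ is the set of function symbols and $E$ the set of term rules,
then $T(F,X)/E$ is the algebra of terms over a set $X$ of variables,
modulo conversion. When $E$ is confluent, distinct variables remain
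distinct in this algebra.

The \emph{asymmetric sequent calculus modulo $\R$} \cite{Dowek03} is
classical sequent calculus, with weakening and contraction, modified as
follows. The axiom rule proves $\Gamma, A_1 \vdash A_2, \Delta$ when
$A_1$ and $A_2$ have a common reduct. The cut rule is
$$\frac{\Gamma \vdash C_1, \Delta \qquad \Gamma, C_2 \vdash \Delta}
       {\Gamma \vdash \Delta}
  \quad\mbox{if $C_1$ and $C_2$ are reducts of one proposition.}$$
Read upwards, contraction replaces a proposition by two of its reducts.
In a logical rule, the principal proposition need only reduce to the
expected form, as in
$$\frac{\Gamma, A \vdash B, \Delta}{\Gamma \vdash C, \Delta}
  \ \mbox{if $C \ra^{*} (A \imp B)$,}
  \qquad
  \frac{\Gamma, [t/x]A \vdash \Delta}{\Gamma, C \vdash \Delta}
  \ \mbox{if $C \ra^{*} \fa x\,A$.}$$
The system $\R$ has \emph{cut elimination} if each provable sequent of
$L$ has a cut free proof. The intuitionistic calculus, used in
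Section~\ref{sec:int} only, is obtained in the same way from the
calculus with exactly one proposition on the right.

The \emph{symmetric} calculus \cite{DHK} has $\equiv$ in all side
conditions. The following standard fact shows that our results apply to
it as well.

\begin{proposition}\label{conv}
Let $\R$ be confluent. The symmetric and asymmetric calculi prove the
same sequents, and the same sequents without cut. Both sets of sequents
are closed under conversion. This holds classically and
intuitionistically.
\end{proposition}

\begin{proof}
By induction on its height, a symmetric proof of a sequent yields an
asymmetric proof of any convertible sequent, with no new cut. For an
axiom, convertible propositions have a common reduct. If
$C \equiv A \wedge B$, then $C \ra^{*} A' \wedge B'$ with $A' \equiv A$
and $B' \equiv B$, so the induction hypothesis applies to the premises.
The other logical rules are alike, after renaming of eigenvariables. For
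a contraction or a cut, we use the same proposition twice. \qed
\end{proof}

In the whole paper, $\R_1$ and $\R_2$ are rewrite systems with languages
$L_i$, function symbols $F_i$ and term rules $E_i$. Their union $\U$ has
language $L_1 \cup L_2$. A symbol is \emph{shared} if it belongs to
$L_1 \cap L_2$. A shared predicate symbol is \emph{active} if it is the
head of a rule of $\U$. When $i$ and $j$ appear together,
$\{i,j\} = \{1,2\}$.

\begin{definition}[Fusion]\label{def:fusion}
The union $\U$ is a \emph{fusion} if no function symbol is shared and
\begin{enumerate}
\item[(a)] each active symbol $\eps$ is unary, and no rule has a
left-hand side $\eps(x)$ where $x$ is a variable.
\end{enumerate}
\end{definition}

\begin{definition}[Hierarchical union]\label{def:hier}
The union $\U$ is \emph{hierarchical} if
\begin{itemize}
\item either no function symbol is shared, or $F_1 = F_2$ and
$E_1 = E_2$, and
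\item each proposition rule of $\R_1$ whose head is in $L_2$ is also a
rule of $\R_2$.
\end{itemize}
\end{definition}

\section{Cut elimination as a covering property}

In this section, $\R$ is a confluent system. We first recall Sch\"utte's
semantics of cut free proofs, which was adapted to deduction modulo in
\cite{HermantThesis}.

A \emph{partial structure} is an algebra with non-empty sorts, in which
predicate symbols are interpreted by functions to $\{0,1,?\}$. The
values $0$ (false) and $1$ (true) are \emph{determined}. Propositions
are evaluated with Kleene's strong tables. That is, for the order
$0 < {?} < 1$, the operators $\wedge, \fa$ are minima and $\vee, \ex$
are maxima, $\bot$ is $0$, and $A \imp B$ is the maximum of $B$ and of
the opposite of $A$, the opposite of $?$ being $?$.

\begin{definition}[Partial model]
A \emph{partial model} of $\R$ is a partial structure whose algebra
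satisfies the term rules as identities and in which, for each
proposition rule $l \ra r$ and each assignment, if $l$ is determined
then $r$ has the same value. A \emph{model} is a partial model in which
all atoms are determined.
\end{definition}

The calculus with cut is sound and complete for models
\cite{HermantThesis}. This is G\"odel's theorem for the axioms
$A \eqv B$, where $A \equiv B$, followed by the quotient of a term
model. Let us say that an assignment \emph{refutes}
$\Gamma \vdash \Delta$ if it makes all of $\Gamma$ true and all of
$\Delta$ false.

\begin{proposition}\label{schutte}
A sequent has no cut free proof if and only if it is refuted in some
partial model.
\end{proposition}

\begin{proof}
A determined value of a proposition is unchanged when undetermined
subformulas become determined. Hence, in a partial model, if
$A \ra^{*} B$ and $A$ is determined, then $B$ has the same value. So no
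axiom is refuted and, for each rule other than cut, if the conclusion is
refuted, then so is a premise.

Conversely, take a sequent with no cut free proof. We enlarge it step by
step and keep this property. By contraction and
Proposition~\ref{conv}, we may add to either side a proposition
convertible to one that is already there. By contraction and the logical
rules, we may add both $A$ and $B$ for a conjunction $A \wedge B$ on the
left, and one of them for a conjunction on the right. We may add any
instance of a proposition $\fa x\,A$ on the left, and an instance by a
fresh variable on the right. The other operators are treated likewise.

A fair sequence of such steps produces two sets, $H_1$ on the left and
$H_0$ on the right, that are closed under conversion and under these
decompositions. They are disjoint and $\bot \notin H_1$. On the algebra
of terms modulo conversion, give the value $b$ to the atoms of $H_b$ and
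the value $?$ to the others. By induction, each proposition of $H_b$ has
value $b$. If an instance of a left-hand side has value $b$, then it is
in $H_b$, and so is the corresponding right-hand side. This is thus a
partial model, and it refutes the sequent. \qed
\end{proof}

\begin{corollary}\label{criterion}
The system $\R$ has cut elimination if and only if each closed
proposition that is true in some partial model is true in some model.
\end{corollary}

\begin{proof}
A closed proposition $C$ is true exactly when $C \vdash$ is refuted.
A sequent $\Gamma \vdash \Delta$ is refuted by some assignment exactly
when the existential closure of
$\bigwedge \Gamma \wedge \neg \bigvee \Delta$ is true. \qed
\end{proof}

This criterion does not relate the model to the partial model. To
combine two systems, we need such a relation.

\begin{definition}[Cover]
A \emph{refinement} $p : W \ra V$ of partial structures is a surjective
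homomorphism of algebras such that, whenever $P(p(w_1),\dots,p(w_n))$ is
determined, $P(w_1,\dots,w_n)$ has the same value. It is a \emph{cover}
of $V$ if moreover $W$ is a model of $\R$.
\end{definition}

By induction, a refinement preserves the determined values of all
propositions. Surjectivity is used for the quantifiers. Given only a
surjective homomorphism $p$ onto $V$, we may \emph{pull back} a
predicate, by giving $P(\vec w)$ the value of $P(p(\vec w))$. If all the
predicates of a proposition are pulled back, then its value is preserved
exactly.

We regard a partial structure as an ordinary first-order structure with
equality, having two relations for each predicate symbol. For each
proposition $A$, the statements ``$A$ is true'' and ``$A$ is false'' are
then first-order. Hence being a partial model, a model, a refinement or
a cover is expressed by a set of first-order sentences. We use two facts
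of model theory \cite{ChangKeisler}: each structure has an
$\omega$-saturated elementary extension, and a subset closed under
Skolem functions is an elementary substructure.

\begin{theorem}[Covering theorem]\label{cover}
For a confluent system $\R$, the following are equivalent.
\begin{enumerate}
\item The system $\R$ has cut elimination.
\item Each partial model of $\R$ is elementarily equivalent to one that
has a cover.
\item Each many-sorted structure $\Str$, in a countable language, that
has a partial model $V$ of $\R$ as a reduct is elementarily equivalent
to a structure $\Str'$ whose corresponding reduct $V'$ has a cover.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 3 implies 2, and 2 implies 1 by Corollary~\ref{criterion}. We
prove that 1 implies 3, by a back-and-forth argument of the kind used
for Lyndon's theorem \cite{Lyndon,ChangKeisler}.

The closed propositions true in $V$ are closed under conjunction. By
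Corollary~\ref{criterion} and compactness, they are all true in one
model $M$. Passing to elementary extensions, we may assume that $\Str$
and $M$ are $\omega$-saturated. Call a pair of finite tuples $\vec a$ in
$V$ and $\vec b$ in $M$ \emph{good} if each proposition true at $\vec a$
is true at $\vec b$. The pair of empty tuples is good. A good pair can be
extended in both directions.
\begin{itemize}
\item Let $a \in V$. The propositions $A(\vec x,y)$ true at
$(\vec a,a)$ are closed under conjunction. For each of them, $\ex y\,A$
is true at $\vec a$, hence at $\vec b$. By saturation of $M$, they are
all true at $(\vec b,b)$ for some $b$.
\item Let $b \in M$. The propositions $A(\vec x,y)$ false at
$(\vec b,b)$ are closed under disjunction. For each of them, $\fa y\,A$
is false at $\vec b$, hence not true at $\vec a$. A disjunction fails to
be true exactly when both disjuncts do. So the first-order conditions
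``$A(\vec a,y)$ is not true'' are finitely satisfiable. By saturation of
$\Str$, some $a$ satisfies them all.
\end{itemize}
In both cases, the pair $(\vec a,a)$, $(\vec b,b)$ is good.

Choose Skolem functions for $\Str$ and for $M$. The Skolem hull of a
finite set is countable. Hence, alternating the two steps fairly, we
obtain sequences $(a_n)$ and $(b_n)$ whose initial segments form good
pairs, such that the $b_n$ enumerate their Skolem hull $M'$, and the
$a_n$ enumerate the part $V'$ of their Skolem hull $\Str'$. These hulls
are elementary substructures of $M$ and $\Str$.

Let $Z$ be the subalgebra of $V' \times M'$ generated by the pairs
$(a_n,b_n)$. It satisfies the term rules and both projections are
surjective. Pull back the predicates from $M'$. Then $Z$ is a model. Its
elements have the form $(t(\vec a),t(\vec b))$, where $t$ is a term and
$\vec a,\vec b$ are initial segments. If $P(\vec t\,)$ is determined at
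$\vec a$, then $P(\vec t\,)$ or $\neg P(\vec t\,)$ is true at $\vec a$,
hence at $\vec b$. Thus the first projection is a cover of $V'$. \qed
\end{proof}

The elements of $Z$ play the role of the V-complexes of
\cite{Takahashi,Prawitz}. There, they are built by induction on types,
in order to prove cut elimination. Here, they are extracted from cut
elimination itself.

\section{Confluence of unions}

The previous section applies to $\U$ only once we know that $\U$ is
confluent. In this section, $\R_1$ and $\R_2$ are confluent, and we let
$E = E_1 \cup E_2$. We write $\Sys_i$ for the system $\R_i \cup E_j$,
over the language of $\U$.

Assume first that no function symbol is shared. Then $E$ is confluent on
terms by Toyama's theorem \cite{Toyama}. The theorem applies to sorted
terms because a many-sorted term rewrite system is confluent if and only
if it is so after erasure of the sorts \cite{AotoToyama}. It remains to
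deal with binders and shared predicate symbols. We use the usual
technique of caps and aliens (see, for instance,
\cite{JouannaudToyama}).

Let $c_1(x) = c_2(x) = 0$ for a variable $x$. For
$t = f(t_1,\dots,t_n)$ with $f \in F_i$, let
$$c_i(t) = \max(0,c_i(t_1),\dots,c_i(t_n)), \qquad c_j(t) = 1 + c_i(t).$$
Reduction increases neither number. Indeed, both are monotone with
respect to contexts, and for a rule $l \ra r$ of $E_i$ we have
$c_i(\sigma r) \leq c_i(\sigma l)$ and
$c_j(\sigma r) \leq 1 + c_i(\sigma r) \leq c_j(\sigma l)$.

Fix $i$. An \emph{alien} is a term none of whose reducts, itself
included, has its root in $F_i$. In particular, variables are aliens. A
term is \emph{clean} if it is built from aliens with symbols of $F_i$.
To each conversion class $k$ of terms we associate a variable $z_k$,
which is $x$ if $k$ contains a variable $x$, and is new otherwise. The
\emph{cap} $\cp(t)$ of a clean term $t$ is obtained by replacing each
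maximal alien by the variable of its class.

\begin{proposition}\label{caps}
Each term has a clean reduct. If we extend $\cp$ to all terms by
choosing a clean reduct, then $t \equiv_E u$ implies
$\cp(t) \equiv_{E_i} \cp(u)$, and for $f \in F_i$,
$$\cp(f(t_1,\dots,t_n)) \equiv_{E_i} f(\cp(t_1),\dots,\cp(t_n)).$$
\end{proposition}

\begin{proof}
We use induction on $c_i(t)$. Let $u$ be a maximal subterm of $t$ whose
root is not in $F_i$. If $u$ is not an alien, then its root is in $F_j$
and it reduces to a term $u'$ with root in $F_i$. We have
$c_i(u') < c_j(u') \leq c_j(u) < c_i(u) \leq c_i(t)$, so $u'$ has a
clean reduct. Treating all such $u$ gives a clean reduct of $t$.

Let $t$ be clean and let $t \ra t'$. A step inside an alien gives an
alien of the same class. Any other step uses a rule of $E_i$ whose
left-hand side lies above the aliens. So $t'$ is clean and
$\cp(t) \ra_{E_i}^{*} \cp(t')$. As $E$ is confluent, convertible clean
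terms thus have $E_i$-convertible caps. The last claim follows, since
$f$ applied to clean terms is clean. \qed
\end{proof}

Call a proposition \emph{confluent} if any two of its reducts have a
common reduct. Reduction acts on each atom separately. So a proposition
is confluent when its atoms are, their bound variables being regarded as
free.

\begin{proposition}\label{base}
If no function symbol is shared, then $\Sys_i$ is confluent.
\end{proposition}

\begin{proof}
Let $A$ be an atom. If its predicate symbol is not in $L_i$, then only
term rules apply and we are done. Otherwise, let $B$ and $C$ be two
$\Sys_i$-reducts of $A$. The rules of $\R_i$ contain no symbol of $F_j$.
Hence, by induction on the reduction, no bound variable occurs below a
symbol of $F_j$ in a reduct of $A$. We may thus apply $\cp$ to the
arguments of all atoms of these reducts, leaving the binders unchanged.

By Proposition~\ref{caps}, a term step becomes an $E_i$-conversion. A
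step $\sigma l \ra \sigma r$ by a proposition rule becomes, up to
$E_i$-conversion, the step by the same rule with the substitution
$\cp \circ \sigma$. So $\cp(B)$ and $\cp(C)$ are convertible in $\R_i$.

Reducing $B$ and $C$ further, we may assume that their terms are clean,
and then that all their maximal aliens in one class $k$ are equal to one
term $u_k$, which is the variable of $k$ if $k$ contains one. Then
$B = \theta\,\cp(B)$ and $C = \theta\,\cp(C)$, where $\theta$ substitutes
$u_k$ for each new variable $z_k$. If $D$ is a common $\R_i$-reduct of
the two caps, then $\theta D$ is a common reduct of $B$ and $C$. \qed
\end{proof}

The next proposition makes no assumption on shared symbols.

\begin{proposition}\label{levels}
Let $\Low$ be a set of $\U$-confluent atoms that is closed under
renaming and contains the atoms of all reducts of its members. Let
$\Sys \subseteq \U$ be confluent. Let $A$ be an atom such that each atom
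of each $\Sys$-reduct of $A$ either is in $\Low$ or can be rewritten by
rules of $\Sys$ only. Then $A$ is $\U$-confluent.
\end{proposition}

\begin{proof}
Write $\ra_{\Low}$ for the steps that rewrite an atom of $\Low$. This
relation is confluent. Such a step produces only atoms of $\Low$, so any
reduction can be rearranged so that these steps come last.

Let $B$ and $C$ be reducts of $A$. Then
$A \ra_{\Sys}^{*} B' \ra_{\Low}^{*} B$ and
$A \ra_{\Sys}^{*} C' \ra_{\Low}^{*} C$. Let $D$ be a common
$\Sys$-reduct of $B'$ and $C'$. Rearrange the reduction from $B'$ to $D$
as $B' \ra^{*} D' \ra_{\Low}^{*} D$, where the first part rewrites no
atom of $\Low$. This first part can be performed on $B$ too. It gives
$B \ra^{*} B''$ with $D' \ra_{\Low}^{*} B''$. So $B''$ is convertible to
$D$ by $\ra_{\Low}$. Likewise, $C$ has a reduct $C''$ convertible to $D$
by $\ra_{\Low}$. As $\ra_{\Low}$ is confluent, $B''$ and $C''$ have a
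common reduct. \qed
\end{proof}

\begin{proposition}\label{confl}
A fusion or a hierarchical union of two confluent systems is confluent.
\end{proposition}

\begin{proof}
In all cases, $E$, $\Sys_1$ and $\Sys_2$ are confluent. This follows from
the above if no function symbol is shared, and is immediate if the term
parts are identical.

Let $\U$ be hierarchical, and let $\Low$ be the set of atoms whose
predicate symbol is in $L_2$. These atoms and their reducts are rewritten
by $\Sys_2$ only, so they are confluent. The other atoms are rewritten
by $\Sys_1$ only, and Proposition~\ref{levels} applies to them.

Let $\U$ be a fusion. An atom has \emph{color} $i$ if its predicate
symbol belongs to $L_i$ only, or if it is $\eps(t)$, with $\eps$ active
and the root of $t$ in $F_i$. Its \emph{weight} is then the maximum of
$c_i$ on its arguments, or $0$ if it has none. By (a), an atom of color
$i$ is rewritten by rules of $\Sys_i$ only. The remaining atoms have a
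shared inactive symbol, or the form $\eps(x)$. We give them weight $-1$.
They are confluent and reduce only to atoms of weight $-1$.

Let $A$ have color $i$ and weight $n$. In an $\Sys_i$-reduct of $A$, each
atom has its predicate symbol in $L_i$ and its arguments satisfy
$c_i \leq n$. If such an atom has color $j$, then it is $\eps(u)$ with
the root of $u$ in $F_j$, and its weight is $c_j(u) = c_i(u) - 1 < n$.
In particular, reduction never increases weights. We conclude by
induction on $n$, applying Proposition~\ref{levels} to $\Sys_i$ and to
the set of atoms of weight less than $n$. \qed
\end{proof}

\section{Cut elimination in classical unions}

We begin with fusions. Given a partial model of $\U$, the covering
theorem provides a cover for each system. The difficulty is that the two
covers may make different choices for the undetermined values of the
active symbols. We overcome it by forcing each cover to make \emph{all}
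possible choices, on different copies of the same element.

The argument allows some shared function symbols, and we give it in this
generality. Let $F_0 = F_1 \cap F_2$ and $E_0 = E_1 \cap E_2$. Following
\cite{BaaderTinelli}, we say that the shared function symbols are
\emph{free} if, for each $i$ and each set $X$ with infinitely many
variables of each sort, the $F_0$-algebra underlying $T(F_i,X)/E_i$ is a
free $E_0$-algebra on a basis that contains $X$. For confluent systems,
this holds when $F_0$ is empty, the basis being the whole algebra. It
also holds when each $E_i$ is weakly normalizing and no shared symbol is
the root of the left-hand side of a term rule. The basis then consists
of the normal forms whose root is not in $F_0$.

\begin{proposition}\label{fusion}
Let $\R_1$, $\R_2$ and $\U$ be confluent. Assume condition (a) of
Definition~\ref{def:fusion}, and assume that
\begin{enumerate}
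\item[(b)] no shared function symbol takes its values in the argument
sort of an active symbol,
\item[(c)] the shared function symbols are free.
\end{enumerate}
If $\R_1$ and $\R_2$ have cut elimination, then so does $\U$.
\end{proposition}

\begin{proof}
Let $C$ be a closed proposition true in a partial model $V$ of $\U$. By
Corollary~\ref{criterion}, it suffices to find a model of $\U$ in which
$C$ is true. We may assume that the shared inactive predicates are
determined everywhere in $V$. Indeed, replacing their value $?$ by $0$
changes no left-hand side and no determined value.

A \emph{label} is a pair $(v,\alpha)$, where $v \in V$ and $\alpha$ gives
a value in $\{0,1\}$ to each active symbol applicable to $v$, in such a
way that $\alpha(\eps)$ is the value of $\eps(v)$ whenever the latter is
determined.

\smallskip
\emph{Step 1: partial models that realize all labels.}
Regard the set $G$ of labels as a set of variables, where $(v,\alpha)$
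has the sort of $v$. Let $W_i = T(F_i,G)/E_i$, and let
$\pi_i : W_i \ra V$ be the surjective $F_i$-homomorphism that sends
$(v,\alpha)$ to $v$. Consider an atom $A$ of $L_i$ with variables in $G$.
If $A$ is convertible in $\R_i$ to $\eps(g)$, with $\eps$ active and
$g = (v,\alpha)$, we give it the value $\alpha(\eps)$. Otherwise, we give
it the value pulled back from $V$. By (a), the atoms $\eps(g)$ are
distinct normal forms, so this is well defined.

In the first case, we have $A \ra^{*} \eps(g)$. If the pulled back value
of $A$ is determined, it is therefore the value of $\eps(v)$, which is
$\alpha(\eps)$. So $\pi_i$ is a refinement of the $L_i$-reduct of $V$.

Moreover, $W_i$ is a partial model of $\R_i$. Consider an instance
$\sigma l \ra \sigma r$ of a proposition rule. If
$\sigma l \equiv \eps(g)$, then $\sigma r \ra^{*} \eps(g)$, so $\sigma r$
is an atom with the same value. Otherwise, if $\sigma l$ is determined,
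then it is determined in $V$. So $\sigma r$ has the same value in $V$,
and hence in $W_i$.

\smallskip
\emph{Step 2: models that realize all labels.}
Form one structure from $V, W_1, W_2, \pi_1, \pi_2$, with separate sorts
for $V$, $W_1$ and $W_2$. Apply part 3 of Theorem~\ref{cover} to its
reduct $W_1$. Add the resulting cover to the structure, and apply the
theorem again, to the reduct that corresponds to $W_2$. Add the second
cover, and take an $\omega$-saturated elementary extension. Each of
these operations preserves the first-order properties already obtained.

We keep the name $V$ for the new copy of $V$, and labels now refer to
it. The proposition $C$ is still true in $V$, and the shared inactive
predicates are still determined. Composing the covers with the maps
$\pi_i$, we get models $Z_i$ of $\R_i$ and covers $p_i$ of the
$L_i$-reducts of $V$. Each $z \in Z_i$ carries a label, formed of
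$p_i(z)$ and of the values of the active symbols at $z$.

Conversely, each label $(v,\alpha)$ is carried by an element of $Z_i$.
To see this, fix finitely many active symbols and values for them. The
following statement is first-order: above each $v$ that does not
contradict these values, some element of $W_i$ has these values. It held
in Step 1, so it still holds, and it passes from $W_i$ to its cover
$Z_i$. Thus the condition of carrying $(v,\alpha)$ is finitely
satisfiable in $Z_i$. Its only parameter is $v$, so it is satisfied, by
saturation.

\smallskip
\emph{Step 3: gluing.}
Let $\kappa$ be an infinite cardinal, at least as large as $Z_1$ and
$Z_2$. Let $N_i = T(F_i,Z_i \times \kappa)/E_i$. Pull back the predicates
along the homomorphism $N_i \ra Z_i$ that sends $(z,\xi)$ to $z$. Then
$N_i$ is a model of $\R_i$, of cardinality $\kappa$, and composition with
$p_i$ gives a cover $q_i$ of the $L_i$-reduct of $V$.

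By (c), $N_i$ is a free $E_0$-algebra on a basis $B_i$ that contains
$Z_i \times \kappa$. Each label is carried by exactly $\kappa$ elements
of $B_i$. So there is a bijection $B_1 \ra B_2$ that preserves labels. It
extends to an $F_0$-isomorphism $h : N_1 \ra N_2$. We have
$q_2 \circ h = q_1$, since these two $F_0$-homomorphisms agree on $B_1$.

The map $h$ preserves the shared inactive predicates, because they are
determined in $V$. By (b), all the arguments of active symbols lie in
the bases, so $h$ preserves the active symbols too. Identifying $N_1$
and $N_2$ along $h$, we obtain a model of $\U$ that covers $V$. The
proposition $C$ is true in it. \qed
\end{proof}

For hierarchical unions, we take one cover after the other.

\begin{proposition}\label{hier}
A hierarchical union of two confluent systems that have cut elimination
has cut elimination.
\end{proposition}

\begin{proof}
Suppose that no function symbol is shared. The system $E_j$, in the
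language $F_j$, has cut elimination, since all its partial models are
models. Its union with $\R_i$ is a fusion. By Propositions~\ref{confl}
and~\ref{fusion}, this union is confluent and has cut elimination. We
replace $\R_i$ by it. We may thus assume in all cases that $F_1 = F_2$
and $E_1 = E_2$.

The union $\U$ is confluent. Let a closed proposition $C$ be true in a
partial model $V$ of $\U$. By Theorem~\ref{cover}, we may assume that
the $L_2$-reduct of $V$ is covered by a model $Z$ of $\R_2$. Pull back to
$Z$ the predicates that are not in $L_2$. Then $Z$ refines $V$, so $C$ is
true in $Z$. Moreover, $Z$ is a partial model of $\U$. Indeed, a rule
with head in $L_2$ is a rule of $\R_2$. For any other proposition rule,
a left-hand side determined in $Z$ is determined in $V$, so the
right-hand side has the same value in $V$, and hence in $Z$.

Apply Theorem~\ref{cover} again. Replacing $Z$ by an elementarily
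equivalent structure, we may assume that its $L_1$-reduct is covered by a
model $N$ of $\R_1$. Pull back to $N$ the predicates that are not in
$L_1$. All the predicates of $L_2$ are determined in $Z$, so they are
interpreted in $N$ by their pull-backs. Thus $N$ is a model of $\R_2$
too. It refines $Z$, so $C$ is true in it. \qed
\end{proof}

Propositions~\ref{confl}, \ref{fusion} and~\ref{hier} together give our
main result.

\begin{theorem}[Main theorem]\label{main}
Let $\R_1$ and $\R_2$ be confluent and have classical cut elimination.
If their union is a fusion or is hierarchical, then it is confluent and
has classical cut elimination.
\end{theorem}

\begin{corollary}[Toyama's theorem for cut elimination]
Assume that no function symbol is shared and that no shared predicate
symbol is active. Then $\U$ is confluent and has cut elimination if and
only if both $\R_1$ and $\R_2$ are confluent and have cut elimination.
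\end{corollary}

\begin{proof}
One direction is Theorem~\ref{main}. Conversely, the terms and
propositions of $L_i$ are rewritten by $\R_i$ only, so $\R_i$ is
confluent. Let $C$ be true in a partial model $V$ of $\R_i$, and let
$\kappa$ be infinite and at least as large as $V$. Pull $V$ back to
$T(F_i,V \times \kappa)/E_i$. Each sort of this algebra has cardinality
$\kappa$, and so has each sort of $T(F_j,V \times \kappa)/E_j$. Transport
the operations of the latter along bijections, and leave the predicates
outside $L_i$ undetermined. We obtain a partial model of $\U$ in which
$C$ is true. So $C$ is true in a model of $\U$, hence in a model of
$\R_i$. \qed
\end{proof}

\begin{example}
Simple type theory is presented in \cite{DowekWerner} by a confluent
system that has cut elimination. Its only predicate symbol is $\eps$, and
no left-hand side is $\eps(x)$. Take any confluent system with cut
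elimination that shares only $\eps$ with it and has no left-hand side
$\eps(x)$. Its rules need not be terminating or positive, and they may
quantify over all propositions. By Theorem~\ref{main}, the union has cut
elimination. The proof for simple type theory need not be reopened.
\end{example}

\begin{example}\label{sharp}
None of the restrictions in Proposition~\ref{fusion} can be dropped.
Each line below gives two one-rule systems, over one sort, and the only
restriction that they violate.
$$\begin{array}{l@{\qquad}l@{\qquad}l}
\R_1 & \R_2 & \\ \hline
P(a,y) \ra \neg Q(a,y) & Q(x,b) \ra P(x,b) & \mbox{(a), arity}\\
\eps(x) \ra \neg \delta(x) & \delta(b) \ra \eps(b) &
  \mbox{(a), variable}\\
\eps(\langle a,y \rangle) \ra \neg \delta(\langle a,y \rangle) &
\delta(\langle x,b \rangle) \ra \eps(\langle x,b \rangle) & \mbox{(b)}\\
P(s(x)) \ra \neg P(x) & b \ra s(b) & \mbox{(c)}
\end{array}$$
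Each union is orthogonal, hence confluent, and makes an atom convertible
to its own negation. So it proves the empty sequent, which has no cut
free proof.

The system $b \ra s(b)$ has no proposition rule, so it has cut
elimination. The seven other systems are confluent, terminating and
quantifier free. For such a system, a partial model $V$ has a cover on
$T(F,V)/E$. Give each normal atom its value in $V$ if this is determined,
and $0$ otherwise, and give each other atom the value of its normal
form. So these systems have cut elimination too.

The second and fourth lines also show that neither condition of
Definition~\ref{def:hier} can be dropped.
\end{example}

\section{Cut elimination in intuitionistic unions}\label{sec:int}

Proofs are now intuitionistic. A system has \emph{stable cut
elimination} if the cut rule is redundant modulo its rules in each
language that extends its own. By Proposition~\ref{base}, with $E_j$
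empty, extending the language preserves confluence.

A \emph{Kripke structure} has an ordered set of worlds and, at each world
$w$, an algebra $D_w$ with non-empty sorts. If $w \leq w'$, then $D_w$ is
a subalgebra of $D_{w'}$, and the atoms that hold at $w$ hold at $w'$. A
proposition is \emph{valid} if it is forced at all worlds, under all
assignments. A \emph{Kripke model} of $\R$ satisfies the term rules and
validates $l \eqv r$ for each proposition rule. We use the ordinary
completeness theorem: a closed proposition is provable with cuts from a
set $T$ of closed propositions if and only if it is valid in each Kripke
model of $\R$ that validates $T$ (see \cite{Hermant05,HermantThesis}).

To describe partial models, we split each predicate symbol $P$ into a
lower bound $P^-$ and an upper bound $P^+$, in the spirit of
\cite{Girard}. This gives a language $L^{\pm}$. We define $A^-$ and $A^+$
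by
$$(A \imp B)^- = (A^+ \imp B^-), \qquad (A \imp B)^+ = (A^- \imp B^+),$$
and by commutation with the other connectives and the quantifiers.
Enlarging the predicates $P^-$ and shrinking the predicates $P^+$
enlarges each $A^-$ and shrinks each $A^+$. In particular, if each $P$ is
interpreted between $P^-$ and $P^+$, then each $A$ lies between $A^-$ and
$A^+$.

A \emph{partial Kripke model} of $\R$ is a Kripke structure for $L^{\pm}$
that satisfies the term rules, validates
$P^-(\vec x) \imp P^+(\vec x)$ for each $P$, and validates
$l^- \imp r^-$ and $r^+ \imp l^+$ for each proposition rule. The next
proposition adapts the construction of \cite{Hermant05}.

\begin{proposition}\label{kripke}
Let $\R$ be confluent. If $\Gamma \vdash A$ has a cut free proof, then
$\bigwedge \Gamma^- \imp A^+$ is valid in each partial Kripke model.
The converse holds for a single partial Kripke model $K_{\R}$, whose
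algebras are algebras of terms modulo conversion.
\end{proposition}

\begin{proof}
In a partial Kripke model, $A^- \imp A^+$ is valid. If $A \ra^{*} B$,
then $A^- \imp B^-$ and $B^+ \imp A^+$ are valid too. The first claim
follows by induction on proofs.

For the converse, write $\Gamma \cf A$ if $A$ has a cut free proof from a
finite part of $\Gamma$. Let $X_0$ be the set of variables, and let
$X_{n+1}$ extend $X_n$ by countably infinitely many variables of each
sort. A world is a pair $(n,\Gamma)$, where $\Gamma$ is a set of
propositions over $X_n$ such that
\begin{itemize}
\item $\Gamma$ is closed under conversion over $X_n$, and
$\bot \notin \Gamma$;
\item $\Gamma$ contains both parts of each of its conjunctions, and one
part of each of its disjunctions;
\item $\Gamma$ contains all instances over $X_n$ of each of its universal
propositions, and one instance of each existential one;
\item if $(A \imp B) \in \Gamma$ and $\Gamma \cf A$, then $B \in \Gamma$.
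\end{itemize}
Suppose that $\Gamma \not\cf C$, where $\Gamma$ and $C$ use only variables
of $X_n$ and finitely many of $X_{n+1}$. Then $\Gamma$ extends to a world
$(n+1,\Gamma')$ with $\Gamma' \not\cf C$. To obtain it, we visit each
closure requirement infinitely often and add propositions as in
Proposition~\ref{schutte}. Contraction, the left rules and
Proposition~\ref{conv} let us keep $C$ underivable at each step.

Order the worlds componentwise. At $(n,\Gamma)$, take the algebra
$T(F,X_n)/E$. Let $P^-(\vec t\,)$ hold if $P(\vec t\,) \in \Gamma$, and
let $P^+(\vec t\,)$ hold if $\Gamma \cf P(\vec t\,)$. We show by
simultaneous induction on $A$ that
$$\mbox{if $A \in \Gamma$ then $A^-$ is forced,} \qquad
  \mbox{if $A^+$ is forced then $\Gamma \cf A$.}$$
The first statement follows from the closure conditions. For $\wedge$,
$\vee$ and $\ex$, the second follows from the right rules. If
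$\Gamma \not\cf A \imp B$, then $\Gamma, A \not\cf B$, so some later world
contains $A$ and does not derive $B$. It forces $A^-$ and not $B^+$. If
$\Gamma \not\cf \fa x\,A$, we argue likewise with an instance of $A$ by a
new variable.

These two statements and closure under conversion show that we have a
partial Kripke model. If $\Gamma \not\cf A$, then some world contains
$\Gamma$ and does not derive $A$. It forces $\Gamma^-$ and not $A^+$. \qed
\end{proof}

If $C$ is the universal closure of $\bigwedge \Gamma \imp A$, then $C^+$
is that of $\bigwedge \Gamma^- \imp A^+$. So, to prove cut elimination,
it suffices to find, for each closed $C$ such that $C^+$ is not valid in
$K_{\R}$, a Kripke model of $\R$ in which $C$ is not valid.

The next proposition takes the place of the covering theorem.

\begin{proposition}\label{interpolate}
Let $\U$ be a hierarchical union of two confluent systems, with language
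$L$, and let $\R_i$ have stable cut elimination. Let $K$ be a partial
Kripke model of $\U$, and let $G$ be a closed proposition of $L^{\pm}$
that is not valid in $K$. Then there is a Kripke model $K'$ of $\R_i$, for
the language $L^{\pm} \cup L_i$, such that
\begin{itemize}
\item its algebras satisfy $E = E_1 \cup E_2$,
\item each predicate $P$ of $L_i$ lies between $P^-$ and $P^+$,
\item the closed propositions valid in $K$ are valid in $K'$, and $G$ is
not.
\end{itemize}
\end{proposition}

\begin{proof}
Let $T$ consist of the closed propositions valid in $K$ and of the
universal closures of $P^-(\vec x) \imp P(\vec x)$ and
$P(\vec x) \imp P^+(\vec x)$, for $P$ in $L_i$. View $K$ as a partial
Kripke model of $\R_i$ over the language $L^{\pm} \cup L_i$, by taking
both bounds of each symbol of $L^{\pm}$ equal to this symbol. Then $A^-$
is valid for each $A \in T$, and $G^+$ is not. By
Proposition~\ref{kripke}, $G$ has no cut free proof from $T$ modulo
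$\R_i$. By stable cut elimination, it has no proof. So some Kripke model
$M$ of $\R_i$ validates $T$ and not $G$. If $E_1 = E_2$, we are done.

Otherwise, no function symbol is shared, and the algebras $D_w$ of $M$
need not satisfy $E_j$. Regard their elements as variables, and let
$D'_w = T(F_1 \cup F_2,D_w)/E$. In each conversion class $k$, choose a
term with the fewest variables, taking a variable if $k$ contains one. By
confluence, its variables occur in all terms of $k$. Let $t^{\circ}$ be
the result of substituting these chosen terms for the variables $z_k$ in
$\cp(t)$. Then $t^{\circ} \equiv_E t$, the variables of $t^{\circ}$ occur
in $t$, and $x^{\circ} = x$.

Send the class of $t$ in $D'_w$ to the value of $t^{\circ}$ in $D_w$. By
Proposition~\ref{caps}, this defines surjective $F_i$-homomorphisms, and
they are compatible with the inclusions between worlds. Let $K'$ be
obtained by pulling back all predicates along them. Propositions with no
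symbol of $F_j$ keep their forcing. So $K'$ is a model of $\R_i$, in which
$P$ lies between $P^-$ and $P^+$.

Finally, a proposition of $L^{\pm}$ is forced in $K'$ at the classes of
terms $\vec t$ if and only if it is forced in $M$ at the values of
$\vec t$. For atoms, this holds because $u^{\circ} \equiv_E u$, and because
$T$ contains the closure of $Q(\vec u) \eqv Q(\vec u')$ for all $Q$ in
$L^{\pm}$ and $\vec u \equiv_E \vec u'$. The general case follows by
induction. This gives the last condition. \qed
\end{proof}

\begin{theorem}\label{inthier}
A hierarchical union of two confluent systems that have stable
intuitionistic cut elimination is confluent and has stable
intuitionistic cut elimination.
\end{theorem}

\begin{proof}
Confluence is Proposition~\ref{confl}. Given an extension of the language
of $\U$, add its new symbols to $L_1$. If the term parts are identical,
add the new function symbols to $L_2$ too. The hypotheses are preserved,
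so it suffices to treat the language of $\U$.

Let $C$ be closed and suppose that $C^+$ is not valid in $K_{\U}$. Apply
Proposition~\ref{interpolate} with $i = 2$ and $G = C^+$. For each $P$ in
$L_2$, reinterpret both $P^-$ and $P^+$ as $P$, and then forget $P$. This
enlarges each $A^-$ and shrinks each $A^+$, so $C^+$ is still not valid.
For a rule whose head is not in $L_2$, the atoms $l^-$ and $l^+$ are
unchanged, so its two conditions still hold. The other proposition rules
belong to $\R_2$, and for them $l^-, l^+, r^-, r^+$ are now equivalent. We
thus have a partial Kripke model of $\U$.

Apply Proposition~\ref{interpolate} to it, with $i = 1$ and $G = C^+$,
and interpret each predicate $P$ outside $L_1$ as $P^-$. For $P$ in $L_2$,
the predicates $P^-$ and $P^+$ remain equivalent, so they are equivalent
to $P$. For the rules of $\R_2$, the equivalences $l^- \eqv r^-$ remain
valid. So we have a Kripke model of $\U$. In it, $C$ implies $C^+$, so $C$
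is not valid. \qed
\end{proof}

The proof of Proposition~\ref{fusion} listed in advance all the truth
values that an active symbol can take. In intuitionistic logic, a system
may require new truth values, and the result itself fails.

\begin{theorem}\label{intfusion}
There are two confluent one-rule systems that have stable intuitionistic
cut elimination, and whose union is a fusion that proves $\vdash \bot$.
This union does not have cut elimination.
\end{theorem}

\begin{proof}
There is one sort, and only $\eps$ is shared. Let
$\Phi$ be $\fa z\,\ex x\,(\eps(x) \eqv \neg \eps(f(z)))$, and take
$$\R_1 :\ \eps(f(y)) \ra (\eps(f(y)) \eqv \neg \Phi),
  \qquad
  \R_2 :\ \eps(g(x)) \ra \neg \eps(x).$$
Each atom can be rewritten in at most one way, so these systems are
confluent. Their union is a fusion. It proves $\Phi$, with the witness
$g(f(z))$. It therefore proves $\eps(f(y)) \eqv \neg \eps(f(y))$, and
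hence $\bot$. But no rule other than cut has the conclusion
$\vdash \bot$.

It remains to prove cut elimination for each system, in any extension of
its language. There is no term rule, so the algebras of $K_{\R_i}$ are
term algebras.

In $K_{\R_2}$, interpret each $P$ as $P^-$, except that $\eps(g(t))$ is
interpreted as $\neg \eps(t)$, by induction on $t$. The implications
$$\eps^-(g(t)) \imp \neg \eps^+(t)
  \qquad\mbox{and}\qquad
  \neg \eps^-(t) \imp \eps^+(g(t))$$
show, by the same induction, that $\eps$ lies between $\eps^-$ and
$\eps^+$. We have a Kripke model of $\R_2$ in which each $C$ implies
$C^+$, as required.

In $K_{\R_1}$, write $X(t)$ for $\eps(f(t))$, and $N$ for
$(\neg \Phi)^-$, which is $\neg (\Phi^+)$. The conditions for the rule
give the validity of
$$X^-(t) \imp (X^+(t) \imp N),$$
$$\big((X^-(t) \imp (\neg \Phi)^+) \wedge (N \imp X^+(t))\big)
  \imp X^+(t).$$
Call a world $w$ \emph{open} if no $w' \geq w$ forces $N$. Worlds above an
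open world are open. By the first condition, $X^-(t)$ implies $N$, so an
open world forces no $X^-(t)$. By the second, whose premises then hold
vacuously, it forces each $X^+(t)$. At open worlds, the bounds thus leave
$X$ entirely free.

Take as new worlds the pairs $(w,q)$, where $q$ is a finite partial
function from $\mathbb{N}$ to $\{0,1\}$. Order them by the order on $w$
and by inclusion on $q$. The algebra and the predicates $P^{\pm}$ at
$(w,q)$ are those at $w$. So $(w,q)$ and $w$ force the same propositions
of $L^{\pm}$. Interpret each $P$ as $P^-$, except that $X(t)$ also holds
when $w$ is open and $q(|t|) = 1$, where $|t|$ is the size of $t$. Each
$P$ lies between $P^-$ and $P^+$.

We claim that no world $(w,q)$ forces $\Phi$. If $w$ is not open, then a
later world forces $\neg (\Phi^+)$, while $\Phi$ implies $\Phi^+$. If $w$
is open, choose $t$ in $D_w$ whose size is not in the domain of $q$, and
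let $q_b$ extend $q$ by $|t| \mapsto b$. The world $(w,q_0)$ forces
$\neg X(t)$. The world $(w,q)$ does not, because $(w,q_1)$ forces $X(t)$.
But $(w,q)$ and $(w,q_0)$ force the same atoms. Hence there is no $s$ such
that $(w,q)$ forces $\eps(s) \eqv \neg X(t)$. This proves the claim.

So $\neg \Phi$ is valid, and therefore so is
$X(t) \eqv (X(t) \eqv \neg \Phi)$. We have a Kripke model of $\R_1$ in
which $C$ is not valid whenever $C^+$ is not valid in $K_{\R_1}$. \qed
\end{proof}

\begin{remark}
The system $\R_2$ has classical cut elimination, by the argument of
Example~\ref{sharp}. So, by Theorem~\ref{main}, the system $\R_1$ does
not, although it has stable intuitionistic cut elimination.
\end{remark}

\section*{Conclusion}

Toyama's theorem extends to confluent systems that rewrite atomic
propositions, once cut elimination is added to confluence. In classical
logic, it extends further, to hierarchical unions and to fusions. A
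theory assembled by these operations from confluent parts can thus be
shown to have cut elimination one part at a time, with a different
method for each part.

In intuitionistic logic, hierarchical unions preserve stable cut
elimination, but a fusion may even be inconsistent.

Our proofs are model-theoretic. They show that the cut rule is redundant,
and they do not address the termination of proof reduction.

\end{document}
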